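\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CVaR}{\mathsf{CVaR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Best}{\operatorname{Best}}

\title{The Computational Price of Risk-Awareness\\ in Combinatorial Semi-Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns stochastic combinatorial semi-bandits with independent arms in $[0,1]$, where a super arm is judged by the Conditional Value-at-Risk ($\CVaR$) of its total reward. Regret of order $\sqrt T$ is possible in this model by examining every super arm. We determine what is possible in polynomial time. When the super arms are the paths of an acyclic graph, we give a polynomial-time algorithm whose regret is of order $T(\log\log T)^{12}/\log^2T$, plus a square-root term. Under the randomized Exponential Time Hypothesis, the rate $T/\log^2T$ cannot be improved, even when the task is to choose $L$ of $K$ arms. Both results come from nearly matching bounds for the problem with known distributions. However many arms are summed, an additive error $\epsilon$ can be achieved in time $2^{\tilde O(1/\sqrt\epsilon)}$ times a fixed polynomial, while time $2^{o(1/\sqrt\epsilon)}$ times a polynomial would refute the Exponential Time Hypothesis.
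\end{abstract}

\section{INTRODUCTION}

In a stochastic multi-armed bandit, an agent learns which of several decisions is best by trying them. In the combinatorial version, a decision is a set of arms, called a super arm, such as a selection of $L$ channels or a route through a network. Under semi-bandit feedback, the agent sees the reward of every arm in the chosen set.

There are usually exponentially many super arms, and an algorithm has to avoid paying for them both in regret and in running time. When the objective is the expected total reward, both costs can be avoided. The agent estimates one mean for each arm, and then sorts the estimates or computes a shortest path.

An agent that must guard against bad outcomes needs a different objective. A standard choice is $\CVaR_\alpha$, the average of the worst $\alpha$-fraction of outcomes. Shaarad and Dukkipati (2021) introduced this objective to combinatorial semi-bandits and showed that the regret can still be polynomial in the number of arms. For bounded rewards they also showed how to evaluate one super arm efficiently. Their algorithms, however, evaluate all the super arms in every round. This leaves open whether risk-aware learning is possible in polynomial time, and at what rate.

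We answer this question for independent rewards in $[0,1]$ and super arms given by the paths of an acyclic graph. This class includes choosing $L$ of $K$ arms. Our results are as follows.
\begin{itemize}
\item With known distributions, an $\epsilon$-optimal super arm can be found in time $2^{\tilde O(1/\sqrt\epsilon)}$ times a fixed polynomial, for each fixed $\alpha$. The error is additive and does not grow with $L$, although the total reward ranges over $[0,L]$.
\item Under the Exponential Time Hypothesis (ETH), the exponent $1/\sqrt\epsilon$ is optimal up to logarithmic factors, already for choosing $L$ of $K$ arms.
\item Under randomized ETH, the best regret rate of a polynomial-time agent is $T/\log^2T$, up to powers of $\log\log T$.
\end{itemize}
Efficient risk-aware learning is therefore possible, but it is far slower than the data would allow. This holds even on a problem whose risk-neutral version is solved by sorting.

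\section{RELATED WORK}

Bandits with multiple plays go back to Anantharam et al.\ (1987). Gai et al.\ (2012) treated general families of super arms with linear rewards, and Kveton et al.\ (2015) obtained near-optimal regret with one linear optimization per round.

Chen et al.\ (2016) handled objectives that depend on the whole distribution of each arm, using stochastically dominant confidence bounds (SDCB). Square-root regret for broad classes of such objectives was obtained by Agarwal et al.\ (2024), and sharpened by Hu and Ghuge (2026) and Zhuo and Nagarajan (2026). These general results take an algorithm for the offline problem as given. We study the cost of that algorithm for $\CVaR$.

Risk-aware bandits were studied by Sani et al.\ (2012) for mean and variance, and by Galichet et al.\ (2013) for $\CVaR$. Wang et al.\ (2023) showed that with one arm per round the minimax $\CVaR$ regret is $\sqrt{KT/\alpha}$ up to logarithms, and that it is attained efficiently. The closest work is that of Shaarad and Dukkipati (2021). We use their model, and our learning algorithm is their bounded-reward algorithm with the exhaustive search replaced.

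For Gaussian arms, $\CVaR$ is a combination of the mean and the standard deviation. Nikolova (2010) gave fully polynomial approximation schemes for such objectives. Maehara (2015) proved hardness for the $\CVaR$ of random submodular functions. Our lower bound needs only sums of independent variables.

For general independent distributions, Li and Deshpande (2011) gave approximation schemes for expected utility by expanding the utility in exponentials, an idea that we also use. Li and Yuan (2013) gave schemes based on Poisson approximation. These schemes cover more families of super arms than ours. Their running time on inputs of length $N$ is $N^{\poly(1/\epsilon)}$, with the error measured on a scale where the total is of order one. Applied directly to our problem, they put $L$ in the exponent. De (2018) obtained schemes for stochastic knapsack with Bernoulli, common finite support, or hypercontractive variables.

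Small covers for sums of independent variables are known for indicators (Daskalakis and Papadimitriou, 2015) and for bounded integers (Diakonikolas et al., 2016). We construct a cover of a different kind, which applies to arbitrary bounded real variables. We know of no earlier matching bounds on the time needed to optimize the $\CVaR$ of an independent sum, or on the regret of efficient agents for it.

\section{PROBLEM FORMULATION}

There are $K$ arms and $T$ rounds. Arm $i$ has a reward $X_i\in[0,1]$ with mean $\mu_i$. Rewards are independent across arms and rounds, and their distributions do not change. In round $t$ the agent picks a super arm $a_t$ from a family $\mathcal A\subseteq2^{[K]}$, observes $X_i$ for $i\in a_t$, and receives their sum. Let $L=\max_{a\in\mathcal A}|a|$.

Note on notation: a set or path in a subscript denotes a total, as in $X_a=\sum_{i\in a}X_i$ and $\mu_a=\sum_{i\in a}\mu_i$. We write $x^+=\max\{x,0\}$, and $\ii$ for the imaginary unit. Constants in $O(\cdot)$ are absolute unless stated otherwise.

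For a rational risk level $\alpha\in(0,1)$, the value $\CVaR_\alpha(X)$ is the average of the $p$-quantiles of $X$ over $p\in(0,\alpha)$. We use the formula of Rockafellar and Uryasev (2002),
\begin{equation}\label{eq:ru}
\CVaR_\alpha(X)=\max_{q}\Big\{q-\frac1\alpha\E(q-X)^+\Big\},
\end{equation}
where the maximum is attained at every $q$ with $\Prob(X<q)\le\alpha\le\Prob(X\le q)$. Write $\CVaR_\alpha(a)$ for $\CVaR_\alpha(X_a)$, and let $a^*$ maximize it. The gap of $a$ and the regret are
\[
\Delta_a=\CVaR_\alpha(a^*)-\CVaR_\alpha(a),\qquad
\mathcal R_{\CVaR_\alpha}(T)=\E\sum_{t=1}^T\Delta_{a_t}.
\]

We take $\mathcal A$ to be a \emph{path family}. It is given by a directed acyclic graph $G$ with a source and a sink, in which parallel edges are allowed and every edge lies on a source--sink path. Each edge is either blank or labelled by an arm, and no path carries an arm twice. The super arms are the label sets of the source--sink paths. The \emph{multiple-play} family of all $L$-subsets of $[K]$ is a path family: use a vertex $(i,j)$ to record that $j$ of the first $i$ arms were taken. Choosing one arm from each group, or under a small integer budget, also gives a path family.

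In the \emph{planning} problem, the distributions are known. They are given as finite lists of rational values and probabilities, and $N$ is the total input length. In the learning problem they are unknown and arbitrary. An agent is \emph{efficient} if, given $G$, $\alpha$ and $T$, its running time is polynomial in $T$ and in the length of this input. Our agent reads only rewards rounded up to multiples of $1/T$. The lower bounds allow it to read them exactly.

ETH states that, for some $c>0$, no algorithm decides 3-SAT on $m$ clauses in time $O(2^{cm})$. This is equivalent to the usual statement in terms of variables by the sparsification lemma (Impagliazzo et al., 2001). Randomized ETH is the same statement for algorithms with bounded error.

\section{ALGORITHMS}

The obvious alternative to exhaustive search is to walk through $G$ while keeping a rounded distribution of the reward collected so far. Every rounding adds an error, so the precision has to grow with $L$, and a power of $L$ enters the exponent of the running time. Our main task is to round distributions so that the errors from different parts of a path do not add up.

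\subsection{Known distributions}

By \eqref{eq:ru}, planning reduces to minimizing $\E|X_a-\mu_a-q|$ for a given $q$. Let $k$ be of order $\epsilon^{-1/2}$. If the variance of $X_a$ exceeds $k^4$, the second and third moments determine this quantity up to $O(k^{-2})$. Otherwise we express it as a linear function of the characteristic function $\phi_a$ of $X_a-\mu_a$, which is a product over the arms of $a$. Frequencies above $2\pi k$ have total weight at most $1/k$. So we need $\phi_a$ very accurately at low frequencies, and to accuracy $O(1/k)$ at high ones.

At low frequencies, the characteristic function of any sum of arms has an accurate description with $\tilde O(k)$ bits. At high frequencies we use two observations.

First, suppose that each factor $\phi$ is rounded to a value $z$ with
\begin{equation}\label{eq:relative}
|z-\phi|\le\tau\,(1-|\phi|).
\end{equation}
Then the product satisfies \eqref{eq:relative} with the same $\tau$, however many factors there are. We show that $\tilde O(\tau^{-2})$ bits describe a characteristic function to this accuracy. The description consists of samples from its convolution powers.

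Second, with $\tilde O(k)$ bits we get only $\tau\approx k^{-1/2}$, which is too coarse. We therefore use the rounded values as points around which to linearize the product. The linear terms are optimized exactly, and the remaining error is of order $\tau^2\approx1/k$.

Algorithm~\ref{alg:plan} combines these steps. It searches over \emph{certificates}, which are binary trees that cut a path into pieces and carry a rounded characteristic function at each node. The \emph{score} of a certificate is its linearized objective. Appendix~\ref{app:plan} gives the full definitions and the proof of the following theorem.

\begin{algorithm}[t]
\caption{Algorithm $\CVaR_\alpha$-PLAN}\label{alg:plan}
\begin{algorithmic}
\Require $G$, the arm distributions, $\alpha$, $\epsilon$
\State Choose $k=\Theta(\epsilon^{-1/2})$ and list the rounded characteristic functions of Lemma~\ref{lem:net}
\For{each rounded total mean and each threshold $q\in k^{-2}\mathbb Z\cap[-K,K]$}
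\State Keep only the paths with this rounded mean
\State Record one path for each pair of rounded second and third central moments
\For{each rounded total variance up to $2k^4$}
\State Find a valid certificate of largest score, using \eqref{eq:dp}
\State Extract a path from it and record the path
\EndFor
\EndFor
\State Evaluate the recorded paths to accuracy $k^{-2}$ and return the best
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:plan}
For every path family, every $\alpha$ and every rational $\epsilon\in(0,1/4]$, the deterministic algorithm $\CVaR_\alpha$-PLAN returns a super arm $a$ with $\Delta_a\le\epsilon/\alpha$ in time
\[
2^{O(\epsilon^{-1/2}\log^6(1/\epsilon))}\,\poly(N).
\]
The polynomial does not depend on $\epsilon$, $\alpha$ or $L$.
\end{theorem}

The method also gives a multiplicative guarantee for routing, with no bound on the costs. The risk of a random cost $C$ is $-\CVaR_\alpha(-C)$.

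\begin{corollary}\label{cor:cost}
Let the edges of any directed graph have independent, nonnegative, finitely supported costs. A source--sink path whose risk is at most $1+\epsilon/\alpha$ times the minimum can be found within the time bound of Theorem~\ref{thm:plan}.
\end{corollary}

\subsection{Unknown distributions}

To learn, we apply the planner to optimistic distributions. These are built as in Chen et al.\ (2016) and Shaarad and Dukkipati (2021), by moving the lowest part of each empirical distribution to the point $1$. Algorithm~\ref{alg:learn} lists the procedure, and the next theorem bounds its regret.

\begin{algorithm}[t]
\caption{Algorithm $\CVaR_\alpha$-SDCB-PLAN}\label{alg:learn}
\begin{algorithmic}
\Require $G$, $\alpha$, $T$, $\epsilon$
\For{$t=1,\dots,T$}
\For{each arm $i$}
\State $n_i\gets$ number of rewards seen from arm $i$
\State $\hat F_i\gets$ their empirical distribution function, after rounding up to multiples of $1/T$
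\State $r_i\gets$ a rational between $\sqrt{2\log(KT)/n_i}$ and twice this value
\State If $n_i=0$, use $\hat F_i=0$ and $r_i=1$
\State $\tilde F_i(x)\gets(\hat F_i(x)-r_i)^+$ for $x<1$, and $\tilde F_i(x)\gets1$ for $x\ge1$
\EndFor
\State Play the output of $\CVaR_\alpha$-PLAN on $(G,\tilde F,\alpha,\epsilon)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:learn}
For every path family and $T\ge16$, Algorithm~\ref{alg:learn} has regret at most $\alpha^{-1}\big(\epsilon T+O(\sqrt{KLT\log(KT)})\big)$. For a suitable $\epsilon$, it is efficient and satisfies
\[
\mathcal R_{\CVaR_\alpha}(T)=O\left(\frac{T(\log\log T)^{12}}{\alpha\log^2T}+\frac{\sqrt{KLT\log(KT)}}{\alpha}\right).
\]
\end{theorem}

With exhaustive search in place of the planner, the same proof gives the square-root term alone. The first term is thus due entirely to computation.

\subsection{Lower bounds}

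We now show that this term cannot be avoided. The idea is that a reward distribution can store about $m$ bits, by being sharp or slightly blurred at each of $m$ locations. The $\CVaR$ of a sum can detect whether the bits stored in two arms agree, and the effect is of order $m^{-2}$. An accuracy of $\epsilon$ therefore suffices to solve 3-SAT on about $\epsilon^{-1/2}$ clauses.

\begin{theorem}\label{thm:hardplan}
Fix $\alpha$, and consider finding a super arm with $\Delta_a\le\epsilon$ in the multiple-play family.
\begin{enumerate}
\item[(i)] Unless $\mathrm P=\mathrm{NP}$, this cannot be done in time $\poly(N,1/\epsilon)$.
\item[(ii)] Under ETH, it cannot be done in time $f(L)\,2^{o(\epsilon^{-1/2})}N^{o(L)}$, for any function $f$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:hardlearn}
Fix $\alpha$ and constants $C,\gamma>0$, and consider learning in the multiple-play family.
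\begin{enumerate}
\item[(i)] Unless $\mathrm{NP}=\mathrm{RP}$, no efficient agent has regret at most $K^CT^{1-\gamma}$ on all instances.
\item[(ii)] Let $f$ be any function and let $g(T)=o(T/\log^2T)$. Under randomized ETH, no efficient agent satisfies
\[
\mathcal R_{\CVaR_\alpha}(T)\le f(L)\big(g(T)+K^CT^{1-\gamma}\big)
\]
on all instances. The same holds for agents with running time $f(L)K^{o(L)}\poly(T)$.
\end{enumerate}
\end{theorem}

In particular, an agent that is polynomial in $T$ and has regret $\poly(K)\sqrt T$ cannot improve the $K^{O(L)}$ cost of exhaustive search to $K^{o(L)}$.

\section{DISCUSSION}

Several classical ideas enter the proofs. Lemma~\ref{lem:level} is the level-set argument of Hal\'asz (1977), and Diakonikolas et al.\ (2016) used similar Fourier sparsity for integer sums. Describing an average by a few samples is Maurey's method (Pisier, 1981). Recovering a number from coarse estimates of its repeated squares is the principle of phase estimation (Kitaev, 1995). The stability of \eqref{eq:relative} under products is an elementary relative of the Schwarz--Pick lemma. In the lower bound, splitting a formula into $L$ parts is standard in parameterized complexity (Chen et al., 2006), and codes were used to create gaps by Abboud et al.\ (2017) and Karthik et al.\ (2019). What we add is the cover in the sense of \eqref{eq:relative}, the linearized dynamic program that squares its error, and the encoding of a formula in the $\CVaR$ of an independent sum.

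The results have limits. The lower bounds are conditional, and a power of $\log\log T$ separates Theorems~\ref{thm:learn} and~\ref{thm:hardlearn}. We have not optimized the dependence on $\alpha$ or the square-root term. The constants in the planner are far too large for practical use. Finally, the planner cuts a super arm into pieces that can be exchanged independently. We do not know whether the same running time is possible for spanning trees or matchings.

\section{CONCLUSION}

We have determined, up to lower-order factors and under the Exponential Time Hypothesis in its deterministic and randomized forms, the computational cost of the $\CVaR$ objective for independent bounded arms on path families. Planning to accuracy $\epsilon$ takes time exponential in $1/\sqrt\epsilon$, whatever the size of the super arms. As a result, the best regret rate available in polynomial time is $T/\log^2T$, in contrast with $\sqrt T$ for unrestricted agents.

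\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abboud, A., Rubinstein, A., and Williams, R. (2017). Distributed PCP theorems for hardness of approximation in P. \emph{FOCS}.

Agarwal, A., Ghuge, R., and Nagarajan, V. (2024). Semi-bandit learning for monotone stochastic optimization. \emph{FOCS}.

Anantharam, V., Varaiya, P., and Walrand, J. (1987). Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. \emph{IEEE Transactions on Automatic Control}, 32.

Chen, J., Huang, X., Kanj, I., and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. \emph{Journal of Computer and System Sciences}, 72.

Chen, W., Hu, W., Li, F., Li, J., Liu, Y., and Lu, P. (2016). Combinatorial multi-armed bandit with general reward functions. \emph{NeurIPS}.

Daskalakis, C. and Papadimitriou, C. (2015). Sparse covers for sums of indicators. \emph{Probability Theory and Related Fields}, 162.

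De, A. (2018). Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. \emph{SODA}.

Diakonikolas, I., Kane, D., and Stewart, A. (2016). Optimal learning via the Fourier transform for sums of independent integer random variables. \emph{COLT}.

Gai, Y., Krishnamachari, B., and Jain, R. (2012). Combinatorial network optimization with unknown variables. \emph{IEEE/ACM Transactions on Networking}, 20.

Galichet, N., Sebag, M., and Teytaud, O. (2013). Exploration vs exploitation vs safety: Risk-aware multi-armed bandits. \emph{ACML}.

Hal\'asz, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. \emph{Periodica Mathematica Hungarica}, 8.

Hu, T. and Ghuge, R. (2026). Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63.

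Karthik C. S., Laekhanukit, B., and Manurangsi, P. (2019). On the parameterized complexity of approximating dominating set. \emph{Journal of the ACM}, 66.

Kitaev, A. (1995). Quantum measurements and the Abelian stabilizer problem. arXiv:quant-ph/9511026.

Kveton, B., Wen, Z., Ashkan, A., and Szepesv\'ari, C. (2015). Tight regret bounds for stochastic combinatorial semi-bandits. \emph{AISTATS}.

Li, J. and Deshpande, A. (2011). Maximizing expected utility for stochastic combinatorial optimization problems. \emph{FOCS}.

Li, J. and Yuan, W. (2013). Stochastic combinatorial optimization via Poisson approximation. \emph{STOC}.

Maehara, T. (2015). Risk averse submodular utility maximization. \emph{Operations Research Letters}, 43.

Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18.

Nikolova, E. (2010). Approximation algorithms for reliable stochastic combinatorial optimization. \emph{APPROX}.

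Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}.

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{Journal of Banking and Finance}, 26.

Sani, A., Lazaric, A., and Munos, R. (2012). Risk-aversion in multi-armed bandits. \emph{NeurIPS}.

Shaarad A. R. and Dukkipati, A. (2021). Risk-aware algorithms for combinatorial semi-bandits. arXiv:2112.01141.

Wang, K., Kallus, N., and Sun, W. (2023). Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. \emph{ICML}.

Zhuo, Z. and Nagarajan, V. (2026). Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.
\par}

\appendix

\section{Proof of Theorem \ref{thm:plan}}\label{app:plan}

Let $Y_i=X_i-\mu_i$, $v_i=\E Y_i^2$, $\kappa_i=\E Y_i^3$ and $\phi_i(\omega)=\E e^{\ii\omega Y_i}$. For a path $p$, the variable $Y_p$ has variance $v_p$, third moment $\kappa_p$, and characteristic function $\phi_p=\prod_{i\in p}\phi_i$. A \emph{centered sum} is any finite sum of independent mean-zero variables, each supported in an interval of length one. Throughout, $k$ is a power of four larger than a suitable absolute constant, and $\delta=k^{-2}$. A complex number is called rational if its real and imaginary parts are.

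\subsection{Reduction to a fixed threshold}

We use two routine operations. First, if every arm is assigned an integer of absolute value at most $B$, we can store the running total in the vertices of $G$. This \emph{counter} enlarges the graph by a factor $O(KB)$, and the super arms with a prescribed total again form a path family. Second, for a given $a$, both $\CVaR_\alpha(a)$ and
\[
h_a(q)=\E|Y_a-q|
\]
can be computed within $\delta$ in time $\poly(N,k)$. It suffices to round each summand to a multiple of $\delta/K$ and convolve, as in Shaarad and Dukkipati (2021).

\begin{proposition}\label{prop:core}
Given a path family, the arm distributions and a rational $q$, one can find a super arm $a$ with $h_a(q)\le\min_bh_b(q)+O(\delta)$ in time $2^{O(k\log^6k)}\poly(N)$.
\end{proposition}

The proposition implies the theorem. Since $\E Y_a=0$ and $|Y_a|\le K$, formula \eqref{eq:ru} gives
\[
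\CVaR_\alpha(a)=\mu_a+\max_{|q|\le K}\Big\{q-\frac{q+h_a(q)}{2\alpha}\Big\},
\]
and the expression in braces is $(1/\alpha)$-Lipschitz in $q$. Apply the proposition for every value of the counter $\sum_{i\in a}\lfloor K\mu_i/\delta\rfloor$ and every $q\in\delta\mathbb Z\cap[-K,K]$. Consider the counter value of $a^*$ and the grid point nearest to its maximizing threshold. The resulting $a$ has $\mu_a\ge\mu_{a^*}-\delta$ and $h_a(q)\le h_{a^*}(q)+O(\delta)$, so $\Delta_a=O(\delta/\alpha)$. Evaluating all the candidates and taking $k=\Theta(\epsilon^{-1/2})$ proves Theorem~\ref{thm:plan}.

It remains to prove the proposition. Let $a^\circ$ minimize $h_a(q)$. We give one procedure for $v_{a^\circ}\ge k^4$ and another for $v_{a^\circ}<k^4$. The algorithm runs both and keeps the best output.

\subsection{Large variance}

\begin{lemma}\label{lem:level}
Let $\phi$ be the characteristic function of a centered sum with variance $v>0$.
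\begin{enumerate}
\item[(a)] If $|\omega|\le1$, then $|\phi(\omega)|\le e^{-v\omega^2/5}$.
\item[(b)] If $|\omega-\omega'|\le1$ and $|\phi(\omega)|,|\phi(\omega')|\ge y>0$, then $|\omega-\omega'|\le\sqrt{20\log(1/y)/v}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_i\in[-1,1]$ be the difference of two independent copies of the $i$th summand, and set
\[
Q(\omega)=\sum_i\big(1-|\phi_i(\omega)|^2\big)=\sum_i\E(1-\cos\omega U_i)=\frac12\sum_i\E|e^{\ii\omega U_i}-1|^2.
\]
Then $|\phi|^2\le e^{-Q}$. Since $1-\cos x\ge x^2/5$ on $[-1,1]$, we have $Q(\omega)\ge2v\omega^2/5$ for $|\omega|\le1$. This gives (a). By Minkowski's inequality, $\sqrt{Q(\omega-\omega')}\le\sqrt{Q(\omega)}+\sqrt{Q(\omega')}$. Under the assumptions of (b), this yields $2v(\omega-\omega')^2/5\le Q(\omega-\omega')\le8\log(1/y)$.
\end{proof}

\begin{lemma}\label{lem:large}
If $v_a\ge2$, $|v_a-v_b|\le1$ and $|\kappa_a-\kappa_b|\le1$, then $|h_a(q)-h_b(q)|=O(v_a^{-1/2})$ for all $q$.
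\end{lemma}

\begin{proof}
The identity $|x|=\frac2\pi\int_0^\infty(1-\cos\omega x)\,\omega^{-2}d\omega$ gives
\[
|h_a(q)-h_b(q)|\le\int_0^\infty|\phi_a(\omega)-\phi_b(\omega)|\,\omega^{-2}d\omega.
\]
For $\omega\le1$ we have $|\phi_i(\omega)-1|\le v_i\omega^2/2\le1/8$. Since $\E Y_i^4\le v_i$, Taylor expansion of the principal logarithm gives
\[
\sum_{i\in a}\Log\phi_i(\omega)=-\frac{v_a\omega^2}2-\frac{\ii\kappa_a\omega^3}6+O(v_a\omega^4),
\]
and likewise for $b$. Use $|e^x-e^y|\le|x-y|\max\{|e^x|,|e^y|\}$, Lemma~\ref{lem:level}(a), and $v_b\ge v_a/2$. They show that the integrand is $O\big((1+v_a\omega^2)e^{-v_a\omega^2/10}\big)$ on $[0,1]$. Its integral there is $O(v_a^{-1/2})$.

For each integer $j\ge1$, Lemma~\ref{lem:level}(b) bounds the measure of the level sets in $[j,j+1]$, so
\[
\int_j^{j+1}|\phi_a(\omega)|\,d\omega\le\int_0^1\sqrt{20\log(1/y)/v_a}\,dy=O(v_a^{-1/2}).
\]
The same holds for $b$. Summing with weights $j^{-2}$ completes the proof.
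\end{proof}

The first procedure attaches the counters $\sum\lfloor Kv_i\rfloor$ and $\sum\lfloor K\kappa_i\rfloor$ and records one path for each attainable pair of totals. If $v_{a^\circ}\ge k^4$, the path with the same totals as $a^\circ$ is within $O(\delta)$ of optimal by Lemma~\ref{lem:large}.

\subsection{Small variance: the Fourier objective}

Now suppose that $v_{a^\circ}<k^4$, and put $V=2k^4$. Round every $v_i$ up to a multiple of $1/K$, attach the rounded total as a counter, and treat each final value at most $V$ separately. One of these values is that of $a^\circ$. We may therefore assume that every vertex $u$ has a \emph{level} $\ell(u)\in[0,V]$, and that every path from $u$ to $w$ has variance at most $\ell(w)-\ell(u)$.

Put $R=2k^6$. Since $(|x|-R)^+\le x^2/(4R)$, every super arm satisfies $2\E(|Y_a|-R)^+\le\delta/2$. If $|q|>R$, it follows that $|q|\le h_a(q)\le|q|+\delta/2$, and any path will do. So assume $|q|\le R$, and let $P=4R=8k^6$. We have
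\[
\operatorname{dist}(x,P\mathbb Z)=\frac P4-\sum_{j\ge1\text{ odd}}\frac{2P}{\pi^2j^2}\cos\frac{2\pi jx}P,
\qquad
0\le|x|-\operatorname{dist}(x,P\mathbb Z)\le2(|x|-2R)^+.
\]
Replacing $|Y_a-q|$ by this periodic function changes its expectation by at most $\delta/2$. The coefficients sum to $P/4$, and those with $j>n$ sum to at most $P/n$.

Let $\Omega=\{2\pi j/P: j\text{ odd},\ 1\le j\le k^2P\}$. Call $\omega\in\Omega$ \emph{low} if $\omega\le2\pi k$, and \emph{high} otherwise. Drop the frequencies outside $\Omega$. Multiply each remaining coefficient by $e^{-\ii\omega q}$ and round it to a rational $c_\omega$ of no larger modulus, with total rounding error at most $\delta$. For $z\in\mathbb C^\Omega$ define $\Psi(z)=\operatorname{Re}\sum_\omega c_\omega z(\omega)$. Then
\begin{equation}\label{eq:fourier}
\Big|h_a(q)-\frac P4+\Psi(\phi_a)\Big|\le3\delta,\qquad
\sum_{\omega\in\Omega}|c_\omega|\le2k^6,\qquad
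\sum_{\omega\text{ high}}|c_\omega|\le\frac1k.
\end{equation}
It suffices to maximize $\Psi(\phi_a)$ within $O(\delta)$. Products of vectors in $\mathbb C^\Omega$ are taken coordinatewise. We fix the parameters
\[
2^D=k^{30},\qquad\eta=k^{-38},\qquad\zeta=k^{-43},\qquad
\tau_\omega=\frac1{D+1}\cdot\begin{cases}k^{-4}&\omega\text{ low},\\k^{-1/2}&\omega\text{ high}.\end{cases}
\]
Since $k$ is large, $\zeta\le\tau_\omega\eta/100$ for every $\omega$.

\subsection{Rounding characteristic functions}

\begin{lemma}\label{lem:phase}
Let $|x|,|z|\le1$ and $\beta\le1/10$. If $|z^{2^s}-x^{2^s}|\le\beta$ for $s=0,\dots,J$, then $|z-x|\le32\beta(1-|x|)+2^{-J}$.
\end{lemma}

\begin{proof}
If $|x|<1/2$, the case $s=0$ suffices. Otherwise let $s\le J$ be the largest index with $|x|^{2^s}\ge1/2$, and put $u=z/x$. For $r\le s$ we have $|u^{2^r}-1|\le2\beta$, so $|\Log u^{2^r}|\le4\beta$. Twice this bound is less than $\pi$, so $\Log u^{2^{r+1}}=2\Log u^{2^r}$. Hence $|\Log u|\le4\beta2^{-s}$, and $|z-x|\le|u-1|\le8\beta2^{-s}$.

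If $s=J$, this is at most $2^{-J}$. If $s<J$, Bernoulli's inequality gives $1-2^{s+1}(1-|x|)\le|x|^{2^{s+1}}<1/2$, so $2^{-s}<4(1-|x|)$.
\end{proof}

\begin{lemma}\label{lem:net}
In time $2^{O(k\log^5k)}$ one can list a set $\mathcal Z_0$ of rational vectors in $\mathbb C^\Omega$, each of $\poly(k)$ bits, with the following property. For the characteristic function $\phi$ of any centered sum with variance $v\le V$, some $z\in\mathcal Z_0$ satisfies
\[
|z(\omega)-\phi(\omega)|\le\frac{\tau_\omega}{10}\big(1-|\phi(\omega)|\big)+\zeta\qquad\text{for all }\omega\in\Omega.
\]
\end{lemma}

\begin{proof}
We show that each such $\phi$ has a description of $O(k\log^5k)$ bits from which a suitable $z$ can be decoded in time $\poly(k)$. The set $\mathcal Z_0$ is obtained by decoding all strings of this length and discarding those on which decoding fails.

\emph{Low frequencies.} Let $b=\max\{1,\lceil\sqrt v\rceil\}$, and divide each interval $[j,j+1]$ that meets $[0,2\pi k]$ into $b$ equal cells. Call a cell live if $|\phi|>\zeta$ somewhere in it. Each unit interval has $O(\sqrt{\log k})$ live cells. This is trivial if $v\le1$, and otherwise follows from Lemma~\ref{lem:level}(b) and $b\le2\sqrt v$. Outside the live cells, set $z=0$.

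For real $y$ with $|y|\le1/b$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $|\phi(\omega+\ii y)|\le e^{y^2v}\le e$. Expand $\phi$ around the midpoint $\omega_0$ of a cell, in powers of $b(\omega-\omega_0)$. By Cauchy's estimate, every coefficient has modulus at most $e$, and $|b(\omega-\omega_0)|\le1/2$ on the cell. So $O(\log k)$ coefficients of $O(\log k)$ bits each determine $\phi$ on the cell within $\zeta/2$. The description lists $b$, the live cells and these coefficients, using $O(k\log^3k)$ bits. The decoder evaluates the polynomials within $\zeta/2$.

\emph{High frequencies.} Let $\theta=k^{-1/2}/(2000(D+1))$ and $J=\log_2(1/\zeta)$. For each $s\le J$, the function $\phi^{2^s}$ is the characteristic function of the sum of $2^s$ independent copies. By Hoeffding's inequality and a union bound over $\Omega$, there is a sample of $O(\theta^{-2}\log k)$ real points whose empirical characteristic function is within $\theta$ of $\phi^{2^s}$ on $\Omega$.

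Reducing the points modulo $P$ changes nothing on $\Omega$. Rounding them to multiples of $\theta/(7k^2)$ adds an error of at most $\theta$. We obtain functions $e_s$ with $|e_s-\phi^{2^s}|\le2\theta$ on $\Omega$. Each point takes $O(\log k)$ bits, so all the samples together take $O(J\theta^{-2}\log^2k)=O(k\log^5k)$ bits.

To decode, fix a rational $\theta2^{-J}$-net inside the closed unit disc, of size $\poly(k)$. For each high $\omega$, search it for a point $z$ with $|z^{2^s}-e_s(\omega)|\le4\theta$ for all $s\le J$. The net point nearest to $\phi(\omega)$ satisfies these inequalities with $3\theta$, so the search succeeds even with finite-precision tests. Any point found has $|z^{2^s}-\phi(\omega)^{2^s}|\le6\theta$ for all $s$. Lemma~\ref{lem:phase} now gives $|z-\phi(\omega)|\le192\theta(1-|\phi(\omega)|)+\zeta$, and $192\theta\le\tau_\omega/10$.
\end{proof}

\subsection{Linearizing a product}

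The next two lemmas rest on the identity
\begin{equation}\label{eq:identity}
r_1(1-r_0)+r_0(1-r_1)+(1-r_0)(1-r_1)=1-r_0r_1.
\end{equation}

\begin{lemma}\label{lem:product}
Let $0\le\beta\le1$. If $|x_j|\le1$ and $|x'_j-x_j|\le\beta(1-|x_j|)$ for $j=0,1$, then $|x'_0x'_1-x_0x_1|\le\beta(1-|x_0x_1|)$.
\end{lemma}

\begin{proof}
The difference is $x_1(x'_0-x_0)+x_0(x'_1-x_1)+(x'_0-x_0)(x'_1-x_1)$. Use $\beta^2\le\beta$ and \eqref{eq:identity} with $r_j=|x_j|$.
\end{proof}

Consider a complete binary tree of depth $D$, in which the children of $\nu$ are $\nu0$ and $\nu1$. Every node has a \emph{center} $z_\nu$ with $|z_\nu|\le1$, and every leaf has a value $y_\nu\in\mathbb C$. At a leaf, set $\Phi_\nu=\hat\Phi_\nu=y_\nu$. At an internal node, set
\begin{equation}\label{eq:tree}
y_\nu=z_{\nu0}z_{\nu1},\qquad
\Phi_\nu=\Phi_{\nu0}\Phi_{\nu1},\qquad
\hat\Phi_\nu=z_{\nu1}\hat\Phi_{\nu0}+z_{\nu0}\hat\Phi_{\nu1}-z_{\nu0}z_{\nu1}.
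\end{equation}
Thus $\Phi_\nu$ is the product of the leaf values below $\nu$, and $\hat\Phi_\nu$ is its linearization around the centers.

\begin{lemma}\label{lem:tree}
Suppose that $|y_\nu-z_\nu|\le\tau(1-|z_\nu|)$ at every node, where $(D+1)\tau\le1/2$. Then $|\Phi_{\rm root}-\hat\Phi_{\rm root}|\le8(D+1)^2\tau^2$.
\end{lemma}

\begin{proof}
Let $r_\nu=|z_\nu|$, $\beta_h=(1+\tau)^{h+1}-1$ and $\beta=2(D+1)\tau$. Then $\beta_h\le\beta\le1$ for $h\le D$. We show by induction that a node of height $h$ satisfies
\[
|\Phi_\nu-z_\nu|\le\beta_h(1-r_\nu),\qquad
|\Phi_\nu-\hat\Phi_\nu|\le\beta^2(1+\tau)^h(1-r_\nu).
\]
Both bounds hold at leaves. At an internal node, the assumption gives
\begin{equation}\label{eq:slack}
1-r_{\nu0}r_{\nu1}=1-|y_\nu|\le(1+\tau)(1-r_\nu).
\end{equation}
By Lemma~\ref{lem:product}, $|\Phi_\nu-y_\nu|\le\beta_{h-1}(1-|y_\nu|)$. Hence $|\Phi_\nu-z_\nu|\le(\beta_{h-1}(1+\tau)+\tau)(1-r_\nu)$, which is the first bound. For the second, write
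\[
\Phi_\nu-\hat\Phi_\nu=z_{\nu1}(\Phi_{\nu0}-\hat\Phi_{\nu0})+z_{\nu0}(\Phi_{\nu1}-\hat\Phi_{\nu1})+(\Phi_{\nu0}-z_{\nu0})(\Phi_{\nu1}-z_{\nu1}).
\]
By the induction hypothesis and \eqref{eq:identity}, its modulus is at most $\beta^2(1+\tau)^{h-1}(1-r_{\nu0}r_{\nu1})$. Now apply \eqref{eq:slack}. The lemma follows because $(1+\tau)^D\le2$.
\end{proof}

\subsection{Certificates}

Call a pair of vertices $(u,w)$ \emph{light} if $\ell(w)-\ell(u)\le4V/2^D=8k^{-26}$. A \emph{piece} is either a single edge or a path, possibly empty, whose endpoints form a light pair. Fix rational vectors $\tilde\phi_i$ within $\zeta/(2K)$ of $\phi_i$ on $\Omega$. For a piece $p$, define
\[
\chi_p=(1-\eta)\Big(1+\sum_{i\in p}(\tilde\phi_i-1)\Big).
\]
We claim that
\begin{equation}\label{eq:piece}
|\chi_p-(1-\eta)\phi_p|\le\zeta\quad\text{on }\Omega.
\end{equation}
This is immediate for a single edge. For a path between a light pair, $x=\sum_{i\in p}|\phi_i(\omega)-1|\le\omega^2v_p/2\le160k^{-22}$. So $\phi_p$ differs from $1+\sum_{i\in p}(\phi_i-1)$ by at most $e^x-1-x\le x^2\le\zeta/2$, and \eqref{eq:piece} follows.

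Let $\mathcal Z=\{(1-\eta)^{2^h}z:z\in\mathcal Z_0,\ 0\le h\le D\}$. A \emph{certificate} consists of the following data on the complete binary tree of depth $D$:
\begin{itemize}
\item vertices $u_0,\dots,u_{2^D}$, beginning at the source and ending at the sink;
\item for the $j$th leaf, a random piece $p_j$ from $u_{j-1}$ to $u_j$, which gives that leaf the value $y_j=\E\chi_{p_j}$;
\item a center $z_\nu\in\mathcal Z$ at every node.
\end{itemize}
Define $y_\nu$, $\Phi_\nu$ and $\hat\Phi_\nu$ by \eqref{eq:tree}, one frequency at a time. The \emph{score} of the certificate is $\Psi(\hat\Phi_{\rm root})$. The certificate is \emph{valid} if, at every node and frequency,
\begin{equation}\label{eq:valid}
\max\big\{|\operatorname{Re}(y_\nu-z_\nu)|,\ |\operatorname{Im}(y_\nu-z_\nu)|\big\}\le\frac{\tau_\omega}3\big(1-|z_\nu|^2\big).
\end{equation}
Drawing the pieces independently and joining them gives a random super arm $a$. No path carries an arm twice, so $\E\phi_a=\prod_j\E\phi_{p_j}$.

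\begin{lemma}\label{lem:sound}
The score of a valid certificate is within $28\delta$ of $\E\Psi(\phi_a)$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:valid} implies $|z_\nu|\le1$. Since $2\sqrt2/3<1$, it also implies $|y_\nu-z_\nu|\le\tau_\omega(1-|z_\nu|)$, and hence $|y_\nu|\le1$. By Lemma~\ref{lem:tree}, $|\Phi_{\rm root}-\hat\Phi_{\rm root}|$ is at most $8k^{-8}$ at low frequencies and $8/k$ at high ones. By \eqref{eq:piece}, $|y_j-\E\phi_{p_j}|\le2\eta$, so $|\Phi_{\rm root}-\E\phi_a|\le2\eta\,2^D=2k^{-8}$. With the weights in \eqref{eq:fourier}, the total error is at most
\[
2k^6\cdot10k^{-8}+\frac1k\cdot\frac8k=28\delta.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:complete}
There is a valid certificate whose pieces are deterministic and join to form $a^\circ$.
\end{lemma}

\begin{proof}
Starting at the source, take a longest initial segment of the path whose endpoints are light, then one more edge, and repeat. Each such pair of pieces raises the level by more than $4V/2^D$. So there are at most $2^{D-1}+1$ pieces, and we add empty ones to reach $2^D$.

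For a node $\nu$ of height $h$, let $p$ be the subpath formed by its leaves, and put $x_\nu=(1-\eta)^{2^h}\phi_p$. Then $x_\nu=x_{\nu0}x_{\nu1}$ at internal nodes, and $1-|x_\nu|\ge\max\{\eta,1-|\phi_p|\}$. Let $z_\nu$ be $(1-\eta)^{2^h}$ times the vector that Lemma~\ref{lem:net} provides for $\phi_p$. Since $\zeta\le\tau_\omega\eta/100$,
\[
|z_\nu-x_\nu|\le\frac{\tau_\omega}8\big(1-|x_\nu|\big).
\]
The same bound holds for $|y_\nu-x_\nu|$, by \eqref{eq:piece} at leaves and by Lemma~\ref{lem:product} at internal nodes. Also $1-|z_\nu|\ge\frac78(1-|x_\nu|)$. Therefore $|y_\nu-z_\nu|\le\frac27\tau_\omega(1-|z_\nu|)$, which implies \eqref{eq:valid}.
\end{proof}

\subsection{Finding the best certificate}

Let $g$ be a product of $D-h$ members of $\mathcal Z$. Define $\Best(h,u,w,z,g)$ as the maximum of $\Psi(g\hat\Phi_\nu)$ over valid subtrees of height $h$ whose pieces run from $u$ to $w$ and whose root $\nu$ has center $z$. The maximum of the empty set is $-\infty$.

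For $h=0$ this is a linear program. A random piece from $u$ to $w$ defines a unit flow $f$ from $u$ to $w$, which may use any edges if the pair is light and only direct edges otherwise. Conversely, since the graph is acyclic, every such flow decomposes into a mixture of polynomially many pieces. The leaf value is
\[
y=(1-\eta)\Big(1+\sum_ef_e(\tilde\phi_e-1)\Big),
\]
where $\tilde\phi_e$ is the vector of the arm on $e$, or $1$ if $e$ is blank. This is affine in $f$. So the objective and the constraints \eqref{eq:valid} are linear, with rational data of size $\poly(N,k)$.

For $h\ge1$, the linearity of $\Psi$ and \eqref{eq:tree} give
\begin{equation}\label{eq:dp}
\Best(h,u,w,z,g)=\max\Big\{\Best(h-1,u,u',z_0,gz_1)+\Best(h-1,u',w,z_1,gz_0)-\Psi(gz_0z_1)\Big\}.
\end{equation}
The maximum is over vertices $u'$ and over $z_0,z_1\in\mathcal Z$ such that \eqref{eq:valid} holds for $y_\nu=z_0z_1$ and $z_\nu=z$. The best score is the maximum over $z$ of $\Best(D,\text{source},\text{sink},z,1)$. The table has $|\mathcal Z|^{O(D)}\poly(N)$ entries. Each finite entry is a sum of $\poly(k)$ rationals of size $\poly(N,k)$. A best certificate is thus found in time $2^{O(k\log^6k)}\poly(N)$.

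By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, its random super arm has $\E\Psi(\phi_a)\ge\Psi(\phi_{a^\circ})-56\delta$. This expectation equals $\Psi(\prod_j\E\phi_{p_j})$, which is linear in each factor. Replace the random pieces one at a time by the best piece in their support, evaluating the expression within $\delta2^{-D}$. This loses at most $2\delta$ in total. By \eqref{eq:fourier}, the resulting path has $h_a(q)\le h_{a^\circ}(q)+64\delta$. This proves Proposition~\ref{prop:core}, and with it Theorem~\ref{thm:plan}.\qed

\section{Proof of Corollary \ref{cor:cost}}

If the graph has $n$ vertices, unroll it into an acyclic graph of walks with at most $n$ edges, giving each copy of an edge an independent copy of its cost. Removing the cycles from a walk cannot increase its cost, and it leaves a simple path with the correct distribution. So it suffices to treat path families.

By \eqref{eq:ru}, the risk of the total cost $C_a$ is $\min_q\{q+\alpha^{-1}\E(C_a-q)^+\}$. It lies between $\E C_a$ and $\E C_a/\alpha$. Compute the least expected cost of a path. If it is zero, that path is optimal. Otherwise, by trying $O(\log(2/\alpha))$ scalings, we may assume that the least risk lies in $[1/2,1]$. We may then delete the edges of mean greater than $1$, and the minimizing threshold of the optimal path lies in $[0,1]$.

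Put $X_i=\min\{C_i,1\}$. For $q\in[0,1]$ we have $(q-C_a)^+=(q-X_a)^+$, so
\[
\E(C_a-q)^+=\E C_a-q+\tfrac12\big(q-\mu_a+h_a(q-\mu_a)\big).
\]
Fix $\E C_a$ and $\mu_a$ within $\delta$ by counters, enumerate $q\in\delta\mathbb Z\cap[0,1]$, and apply Proposition~\ref{prop:core} at the rounded value of $q-\mu_a$. For each candidate, the displayed formula gives an upper bound on its risk that can be computed with error $O(\delta/\alpha)$. Since $h_a$ is $1$-Lipschitz, for the correct guesses this bound exceeds the least risk by $O(\delta/\alpha)$. Return the candidate with the smallest upper bound in the original units, and take $k=\Theta(\epsilon^{-1/2})$.\qed

\section{Proof of Theorem \ref{thm:learn}}

Rounding the rewards up changes each $\CVaR$ by at most $L/T$, and hence the regret by at most $L$. So assume that the rewards are already rounded, and let $F_i$ be their distribution functions.

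The Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $n$ independent samples is uniformly within $r$ of the true one, except with probability $2e^{-2nr^2}$. Take a union bound over arms and sample sizes. With probability at least $1-2(KT)^{-3}$, we have $\|\hat F_i-F_i\|_\infty\le r_i$ in every round. The complementary event contributes at most $2$ to the regret.

On the good event, $F_i-2r_i\le\tilde F_i\le F_i$. Coupling by quantiles gives $\tilde X_i\ge X_i$ and $\E(\tilde X_i-X_i)\le2r_i$, independently across arms. By \eqref{eq:ru},
\[
\CVaR_\alpha(X_a)\le\CVaR_\alpha(\tilde X_a)\le\CVaR_\alpha(X_a)+\frac2\alpha\sum_{i\in a}r_i.
\]
Apply the left inequality to $a^*$ and the right one to $a_t$. Theorem~\ref{thm:plan} then gives $\Delta_{a_t}\le\alpha^{-1}(\epsilon+2\sum_{i\in a_t}r_i)$.

If arm $i$ is played $T_i$ times, its radii over those rounds sum to $O(\sqrt{T_i\log(KT)})$. Since $\sum_iT_i\le LT$, the Cauchy--Schwarz inequality gives the first claim.

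For the second, take $\epsilon$ within a factor two of $\min\{1/4,(\log\log T)^{12}/\log^2T\}$. Then $\epsilon^{-1/2}\log^6(1/\epsilon)=O(\log T)$. Each input to the planner has polynomial length, so the agent is efficient.\qed

\section{Proofs of Theorems \ref{thm:hardplan} and \ref{thm:hardlearn}}

In this section, constants may depend on $\alpha$. Both theorems follow from one reduction.

\begin{proposition}\label{prop:reduction}
Given a 3-CNF formula with $m$ clauses and an integer $3\le L\le m$, one can construct in time $2^{O(m/L)}\poly(m)$ either a proof of unsatisfiability or a multiple-play instance with the following properties.
\begin{enumerate}
\item[(a)] It has $K\le8L\,2^{3m/L}$ arms. Each arm has $\poly(m)$ possible rewards, which are rationals of $O(\log m)$ bits, and can be sampled exactly in time $\poly(m)$.
\item[(b)] Some super arms are called consistent. Consistency can be tested in time $\poly(m)$, and a consistent super arm exists if and only if the formula is satisfiable.
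\item[(c)] If the formula is satisfiable, every inconsistent super arm has $\Delta_a\ge c/(L^6m^2)$, for a constant $c>0$.
\end{enumerate}
\end{proposition}

\subsection{Encoding a formula by sets}

Split the clauses into $L$ groups of at most $\lceil m/L\rceil$ clauses. Each group involves at most $b=3\lceil m/L\rceil$ variables. Create one arm for every group and every assignment to its variables that satisfies its clauses. If some group has no arm, the formula is unsatisfiable. Call a super arm \emph{consistent} if it contains one arm from each group and their assignments agree on shared variables. This gives (b) and the bound on $K$.

Let $W=8b$. By Hoeffding's inequality, a Hamming ball of radius $W/4$ contains at most an $e^{-b}$ fraction of $\{0,1\}^W$. So a greedy search finds, in time $2^{O(b)}$, a code $\operatorname{enc}:\{0,1\}^b\to\{0,1\}^W$ whose words differ pairwise in at least $W/4$ positions.

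Let $M$ be the power of two in $[L^2W,2L^2W)$. To each pair of groups $\{g,h\}$, position $r\in[W]$ and bit $x$, assign a distinct number $\langle\{g,h\},r,x\rangle\in[M]$. Let $i$ be an arm of group $g$. For $h\ne g$, let $\sigma_{ih}$ be its assignment to the variables shared by $g$ and $h$, listed in increasing order and padded with zeros to length $b$. Define
\[
A_i=\Big\{\operatorname{sign}(h-g)\cdot\big\langle\{g,h\},r,\operatorname{enc}(\sigma_{ih})_r\big\rangle:\ h\ne g,\ r\in[W]\Big\}.
\]
For two arms of the same group, $A_i\cap(-A_j)$ is empty. For arms of different groups, its size is the number of positions in which their two codewords agree. This is $W$ if the assignments agree on the shared variables, and at most $3W/4$ otherwise. Hence
\[
\Gamma(a)=\sum_{\{i,j\}\subseteq a}|A_i\cap(-A_j)|
\]
equals $\binom L2W$ for consistent $a$, and is smaller by at least $W/4$ for every other $a$.

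\subsection{Encoding sets by rewards}

Draw $s_i$ uniformly from $\{\pm1,\dots,\pm M\}$. Set $Z_i=3s_i$ if $s_i\in A_i$, and otherwise set $Z_i=3s_i\pm1$ with a fair random sign. Then $\E Z_i=0$, $|Z_i|\le4M$, and $\E|Z_i|=\E|3s_i|$ is the same for all arms.

Now condition on $s_i$ and $s_j$ for two distinct arms. If $s_i+s_j\ne0$, the random signs cannot change the sign of $Z_i+Z_j$, so the conditional mean of $|Z_i+Z_j|$ is $3|s_i+s_j|$. If $s_i+s_j=0$, the conditional mean is $0$ when $s_i\in A_i$ and $s_j\in A_j$, and is $1$ in the other three cases. Therefore
\begin{equation}\label{eq:pair}
\E|Z_i+Z_j|=3\,\E|s_i+s_j|+\frac{2M-|A_i\cap(-A_j)|}{4M^2}.
\end{equation}

Let $I_i$ and $B_i$ be Bernoulli variables with means $p$ and $1/8$, independent of each other and of $Z_i$. Define the cost and reward of arm $i$ by
\[
C_i=I_i\Big(\frac12+\frac{B_iZ_i}{24M}\Big),\qquad X_i=1-C_i.
\]
A nonzero cost lies in $[1/3,2/3]$. For every super arm, the count $I_a$ is binomial with parameters $L$ and $p$. Write $\pi_j=\Prob(I_a=j)$.

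We choose $p$ so that the value $C_a=1$ is the relevant quantile of every super arm. By continuity, some $p_0$ satisfies $\Prob(I_a\ge3)+\pi_2/2=\alpha$. At $p_0$, Markov's inequality gives $Lp_0\ge2\alpha$. Hence $\pi_0\le\pi_1/(2\alpha)$ and $\pi_1\le3\pi_2/(2\alpha)$. Since $\pi_0+\pi_1+\pi_2\ge1-\alpha$, we get $\pi_2\ge c_0:=\alpha^2(1-\alpha)/4$.

Moving $p$ by at most $c_0/(10L)$ changes the law of $I_a$ by at most $c_0/10$ in total variation. So a search over dyadic rationals with $O(\log L)$ bits finds a $p$ with
\[
\pi_2\ge c_0/2,\qquad\big|\Prob(I_a\ge3)+\pi_2/2-\alpha\big|\le\pi_2/4.
\]
All the probabilities in the construction are now dyadic, which gives (a).

If $I_a\le1$, then $C_a<1$. If $I_a\ge3$, then $C_a\ge1$. Given $I_a=2$, we have $C_a=1$ with probability at least $(7/8)^2>3/4$. Thus
\[
\Prob(C_a>1)\le\Prob(I_a\ge3)+\tfrac14\pi_2\le\alpha\le\Prob(I_a\ge3)+\tfrac34\pi_2\le\Prob(C_a\ge1).
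\]
By \eqref{eq:ru}, $\CVaR_\alpha(a)=L-1-\alpha^{-1}\E(C_a-1)^+$. On the event $I_a\ge3$ the positive part is linear, so the mean-zero terms $B_iZ_i$ drop out. On the event $I_a=2$ we use $\E Z^+=\frac12\E|Z|$ for mean-zero $Z$. This gives
\[
\E(C_a-1)^+=\E\Big(\frac{I_a}2-1\Big)^++\frac{\pi_2}{48M\binom L2}\sum_{\{i,j\}\subseteq a}\Big[\frac7{64}\big(\E|Z_i|+\E|Z_j|\big)+\frac1{64}\E|Z_i+Z_j|\Big].
\]
Substituting \eqref{eq:pair}, we obtain
\[
\CVaR_\alpha(a)=c_1+\frac{\pi_2}{12288\,\alpha\binom L2M^3}\,\Gamma(a),
\]
where $c_1$ does not depend on $a$. If the formula is satisfiable, every inconsistent super arm therefore has a gap of at least a constant times $W/(L^2M^3)$. Since $M<2L^2W$ and $W\le48m/L$, this proves (c) and Proposition~\ref{prop:reduction}.\qed

\subsection{Planning}

Let $\Delta=c/(L^6m^2)$. Run a planner with $\epsilon$ a rational in $[\Delta/4,\Delta/2]$, and test its output for consistency. By Proposition~\ref{prop:reduction}, this decides satisfiability.

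For Theorem~\ref{thm:hardplan}(i), take $L=m$. Then $N$ and $1/\epsilon$ are polynomial in $m$.

For (ii), suppose that the running time is $f(L)2^{o(\epsilon^{-1/2})}N^{\lambda(L)}$ with $\lambda(L)=o(L)$. Fix $L$ and let $m$ grow. Then $\epsilon^{-1/2}=O_L(m)$ and $N\le2^{3m/L}\poly(m)$. So 3-SAT is decided in time
\[
2^{O(m(1+\lambda(L))/L)+o(m)},
\]
where the constant in $O(\cdot)$ does not depend on $L$. Taking $L$ large contradicts ETH.\qed

\subsection{Learning}

Simulate the agent for $T$ rounds on the instance of Proposition~\ref{prop:reduction}, and accept if it ever plays a consistent super arm. An unsatisfiable formula is never accepted. For a satisfiable formula, a run that is rejected has total gap at least $T\Delta$. So the probability of rejection is at most $\mathcal R_{\CVaR_\alpha}(T)/(T\Delta)$.

For Theorem~\ref{thm:hardlearn}(i), take $L=m$ and an integer $T=\poly(m)$ with $T^\gamma\ge3K^C/\Delta$. The rejection probability is then at most $1/3$, so 3-SAT is in RP.

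For (ii), let the agent run in time $f(L)K^{\lambda(L)}\poly(T)$ with $\lambda(L)=o(L)$. This includes every efficient agent. Fix $L$, let $m$ grow, and take $T=2^{\lceil4Cm/(\gamma L)\rceil}$. Then
\[
K^CT^{-\gamma}\le(8L)^C2^{-Cm/L},\qquad g(T)/T=o(m^{-2}).
\]
Since $\Delta=c/(L^6m^2)$, the rejection probability tends to zero. The simulation takes time $2^{O(m(1+\lambda(L))/L)+o(m)}$, with a constant that does not depend on $L$. Taking $L$ large contradicts randomized ETH.\qed

\end{document}
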